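# Uniform Sampling Suffices: A Short Proof for Online Quantiles of Sequences of Unknown Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Manku, Rajagopalan and Lindsay [MRL99] proved that an ε-approximate φ-quantile of any fixed sequence of unknown length can be found in one pass, with probability at least 1 − δ, in $O(\epsilon^{-1}\log^2\epsilon^{-1}+\epsilon^{-1}\log^2\log\delta^{-1})$ space. Their proof, like the later proofs known to us, has to follow a summary across changes in the sampling rate.

We give a short, self-contained proof in which no summary ever changes its rate. The algorithm keeps two overlapping runs of a fixed-rate method and answers from the older one, a schedule used for heavy hitters by Bhattacharyya, Dey and Woodruff. The analysis consists of one tail bound for independent coin flips and one counting argument.

## 1 Introduction

We consider a sequence $x_1,\dots,x_N$ from a totally ordered set, which is read once and whose length $N\ge1$ is not announced. Let $0<\epsilon\le\phi\le1-\epsilon$ and $0<\delta<1$. An element $y$ of a sequence of length $n$ is an *ε-approximate φ-quantile* if, after sorting, its value occupies some position from $\lceil(\phi-\epsilon)n\rceil$ to $\lceil(\phi+\epsilon)n\rceil$. Equivalently,

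$$\#\{i: x_i\le y\}\ \ge\ (\phi-\epsilon)n \qquad\text{and}\qquad \#\{i:x_i<y\}\ <\ (\phi+\epsilon)n. \tag{1}$$

Repeated values are allowed. As in [MRL99], space is measured in stored elements and counters. Probabilities are over the algorithm's coins, for an arbitrary input fixed in advance. Inside $O(\cdot)$, every logarithm is taken to be at least 1.

### 1.1 Motivation for Unknown N

When $N$ is known, the problem has an easy solution: draw about $\epsilon^{-2}\log\delta^{-1}$ samples and pass them to a deterministic summary. Only the sampling rate depends on $N$. The size of an intermediate table or a live stream, however, is seldom available. The usual remedy is to lower the rate as the input grows, while carrying the old information forward. Most of the work in earlier proofs goes into controlling that process.

### 1.2 Our Contributions

We prove Theorem 1 of [MRL99] for the whole range of ε, δ and $N$, with a worst-case space bound and without carrying anything forward. Two observations make this possible.

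First, the space of a deterministic summary depends only on the *logarithm* of the number of samples it receives. If $M$ samples are enough, we can therefore afford $M^2$. A single sampling rate then remains usable while the input grows by a factor of $M$.

Second, the first $1/M$ fraction of the input hardly affects any quantile. The run that uses the next rate can therefore start late, from empty buffers.

It follows that two runs suffice at any time, and that they never exchange data. The proof examines only one of them. Our aim is simplicity: the bound is not new, and our constants are much larger than the tuned values in [MRL99].

### 1.3 Related Work and Connections

The schedule of two overlapping runs is taken from Bhattacharyya, Dey and Woodruff [BDW16, Section 3.5]. For heavy hitters, they guess the length in powers of $1/\epsilon$, ignore a short prefix, and report from the older of two instances. Karnin, Lang and Liberty [KLL16, Section 4.1] also keep two staggered deterministic summaries, on top of their hierarchy of randomized buffers.

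Choosing one element per block, and dividing the error between a sampler and a deterministic summary, come from [MRL99]. The summary is that of Munro and Paterson [MP80, MRL98], and our analysis of it follows the exposition in [KLL16, Section 1.2]. The tail bound is the standard Chernoff–Hoeffding calculation [Hoe63].

What we add is the observation that this schedule, with the sample size as its ratio, makes the rest of the machinery unnecessary for the theorem. We prove all the ingredients below.

## 2 Antecedents

### 2.1 Single Pass Algorithms

On $n$ elements, the deterministic method of [MP80, MRL98] uses $O(\epsilon^{-1}\log^2(\epsilon n))$ space. Greenwald and Khanna [GK01] reduced this to $O(\epsilon^{-1}\log(\epsilon n))$ by a more intricate argument. Both bounds grow with $n$.

### 2.2 Unknown N Algorithms

The algorithm of [MRL99] feeds samples of increasing weight into one tree of buffers. Its analysis uses a weighted tail bound, minimizes over the possible states of the last level, and adapts an error lemma from [MRL98].

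Agarwal et al. [ACH+13] and Wang et al. [WLYC13] randomize the merging of buffers and obtain $O(\epsilon^{-1}\log^{3/2}\epsilon^{-1})$ space for constant δ. The analysis of randomized merging costs a factor $\sqrt{\log\delta^{-1}}$, so it does not give the theorem for small δ. The same is true of the basic sketch in [KLL16, Theorem 2].

Felber and Ostrovsky [FO17] obtain $O(\epsilon^{-1}\log\epsilon^{-1})$ space with failure probability $\exp(-\mathrm{poly}(1/\epsilon))$. They run up to six Greenwald–Khanna summaries and initialize each with an approximation of the prefix, produced by its predecessor. An induction bounds the inherited error.

The simplest earlier proof we know that covers every δ is that of [KLL16, Theorem 4]. It gives the stronger bound $O(\epsilon^{-1}\log^2\log\delta^{-1})$ and a mergeable summary, neither of which we claim. That proof treats three layers separately:

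- a sampler whose rate changes;
- randomized buffers whose geometrically graded capacities shrink over time;
- top buffers of equal capacity, analyzed in the worst case.

The first two layers each need a weighted concentration estimate, and the boundaries between the layers move as the input grows. Our proof keeps the worst-case count for the top layer. It replaces everything else by one unweighted sample at a fixed rate.

## 3 The Unknown N Algorithm

The parameters are a power of two $M\ge2$ and an even integer $k\ge2$, both chosen in Section 4.4. Put $b=2\log_2M$, so that $M^2=2^b$.

A *run* has a fixed block length $r$ and $b$ initially empty buffers, numbered $0,\dots,b-1$. Each buffer has room for $k$ elements. An element in buffer $\ell$ has *weight* $2^\ell$. A run performs three operations.

### 3.1 NEW Operation

At the start of a block of $r$ input positions, choose one of them uniformly at random, independently of all other choices. Hold the element that arrives there. When the block is complete, put that element in buffer 0.

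The *sample* of the run is the sequence of all elements put in buffer 0 so far. We write $m$ for its length.

### 3.2 COLLAPSE Operation

Whenever buffer $\ell$ holds $k$ elements, sort them. Move those in positions $2,4,\dots,k$ to buffer $\ell+1$ and discard the others.

Buffers above 0 receive $k/2$ elements at a time, so none overflows. COLLAPSE preserves total weight, which therefore equals $m$. The schedule below keeps $m<2^b$, so no element ever needs a buffer numbered $b$.

### 3.3 OUTPUT Operation

Return the smallest buffered element $y$ such that the buffered elements $\le y$ have total weight at least $\phi m$.

### 3.4 The Schedule of Runs

For $j=0,1,2,\dots$, run $j$ has block length $r=M^j$. Its blocks are the intervals of positions

$$[r,2r),\quad[2r,3r),\quad\dots,\quad[(M^2-1)r,\ M^2r).$$

It is created when position $M^j$ arrives and erased when position $M^{j+2}$ arrives, which frees its memory for run $j+2$. Thus at most two runs exist at any time, and each has $m<M^2=2^b$.

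**When an answer is required, apply OUTPUT to the oldest existing run.**

```
position   1        M        M^2      M^3      M^4
run 0      |========|========|
run 1               |--------|========|
run 2                        |--------|========|
```

*Figure 1: A run collects samples throughout its life and supplies the answers on the part marked `=`.*

## 4 Analysis of the Algorithm

Fix the input. The run that answers is determined by $N$, and from now on we consider only that run. For a set $A$ of values, let $f(A)$ be the fraction of the input lying in $A$, and let $g(A)$ be the fraction of the sample lying in $A$. We abbreviate $f(\{x:x\le y\})$ to $f(\le y)$, and similarly in other cases.

We allow error $\epsilon/3$ for each of three things: the positions that the run misses, the random choices, and the COLLAPSE operations.

### 4.1 The Sampling Constraint

We require

$$\boxed{\,M\ \ge\ 1+9\epsilon^{-2}\ln(2/\delta)\,} \tag{2}$$

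Since $9\ln2>6$, this implies $2/M\le\epsilon/3$.

**Lemma 1** *If (2) holds, then every fixed set $A$ satisfies $\Pr[\,g(A)\ge f(A)+2\epsilon/3\,]\le\delta/2$.*

**Proof:** If $N<M^2$, run 0 answers. Its sample is the whole input, so $g=f$.

Otherwise the block length of the answering run satisfies $Mr\le N<M^2r$. The run has completed $m\ge M-1$ blocks. These cover all the input except fewer than $r$ positions at each end, so the uncovered fraction is

$$1-\frac{mr}{N}\ <\ \frac{2r}{N}\ \le\ \frac2M\ \le\ \frac{\epsilon}{3}.$$

Let $\mu$ be the fraction of covered positions whose element lies in $A$. Then $f(A)\ge\mu\cdot mr/N\ge\mu-\epsilon/3$. It therefore suffices to bound the probability that $g(A)\ge\mu+\epsilon/3$.

Let $X_i$ indicate that the $i$th sampled element lies in $A$, and put $Y_i=X_i-\mathbf EX_i$. The blocks have equal length, so $\sum_iY_i=m(g(A)-\mu)$. The $Y_i$ are independent, with mean zero, $|Y_i|\le1$ and variance at most $1/4$.

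Take $\lambda=2\epsilon/3$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbf Ee^{\lambda Y_i}\le1+\lambda^2/4\le e^{\epsilon^2/9}$. Markov's inequality and (2) give

$$\Pr\Big[\sum_iY_i\ge\frac{\epsilon m}{3}\Big]\ \le\ e^{\epsilon^2m/9-\lambda\epsilon m/3}\ =\ e^{-\epsilon^2m/9}\ \le\ \frac\delta2.\qquad\square$$

**Lemma 2** *If (2) holds, then with probability at least $1-\delta$, every $(\epsilon/3)$-approximate φ-quantile of the sample is an ε-approximate φ-quantile of the input.*

**Proof:** Let SMALL be the set of input values that violate the first condition of (1), and LARGE the set of those that violate the second. Both sets are fixed by the input. Let $y$ be an $(\epsilon/3)$-approximate φ-quantile of the sample.

If $y\in\text{SMALL}$, then SMALL contains every input value $\le y$. Hence

$$g(\text{SMALL})\ge g(\le y)\ge\phi-\epsilon/3,\qquad f(\text{SMALL})=f(\le\max\text{SMALL})<\phi-\epsilon.$$

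If $y\in\text{LARGE}$, then LARGE contains every input value $\ge y$. Hence

$$g(\text{LARGE})\ge1-g(<y)>1-\phi-\epsilon/3,\qquad f(\text{LARGE})=1-f(<\min\text{LARGE})\le1-\phi-\epsilon.$$

So a failure forces $g$ to exceed $f$ by more than $2\epsilon/3$ on one of two fixed sets. Apply Lemma 1 to each. $\square$

### 4.2 The Buffer Constraint

We require

$$\boxed{\,k\ \ge\ 3b/\epsilon\,} \tag{3}$$

**Lemma 3** *If (3) holds, OUTPUT always returns an $(\epsilon/3)$-approximate φ-quantile of the sample.*

**Proof:** Let $D$ be any set of the form $\{x:x\le v\}$ or $\{x:x<v\}$, and let $W(D)$ be the total weight of the buffered elements in $D$. The NEW operations contribute $m\,g(D)$ to $W(D)$.

Suppose buffer $\ell$ is collapsed while it holds $c$ elements of $D$. These come first in sorted order, so $\lfloor c/2\rfloor$ of them survive, with doubled weight. Thus $W(D)$ decreases by either $0$ or $2^\ell$.

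Buffer $\ell$ receives at most $m/2^\ell$ elements in all, so it is collapsed at most $m/(2^\ell k)$ times. Each buffer therefore causes a total decrease of at most $m/k$. The $b$ buffers together cause at most $bm/k\le\epsilon m/3$, and so

$$W(D)\ \le\ m\,g(D)\ \le\ W(D)+\epsilon m/3.$$

The returned element $y$ satisfies $W(<y)<\phi m\le W(\le y)$. Hence $g(\le y)\ge\phi$ and $g(<y)<\phi+\epsilon/3$, which gives (1) for the sample with $\epsilon/3$ in place of ε. $\square$

### 4.3 Putting It All Together

Under (2) and (3), Lemmas 2 and 3 show that the output is an ε-approximate φ-quantile of the input with probability at least $1-\delta$. Neither constraint involves $N$.

OUTPUT leaves the contents of the buffers unchanged. The same guarantee therefore holds for a query made after any one fixed prefix.

### 4.4 Space Complexity

Let $M$ be the least power of two satisfying (2), and let $k$ be the least even integer satisfying (3). Then

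$$b=O(\log\epsilon^{-1}+\log\log\delta^{-1}),\qquad k=O(b/\epsilon).$$

The two runs store at most $2(bk+1)=O(b^2/\epsilon)$ elements. They also keep the $2b$ buffer sizes and a constant number of counters for input positions. This proves the theorem of [MRL99].

**Theorem 1** *Let $0<\epsilon\le\phi\le1-\epsilon$ and $0<\delta<1$. On every fixed input, the algorithm of Section 3 returns an ε-approximate φ-quantile with probability at least $1-\delta$. It makes one pass, is not told the length of the input, and only copies and compares elements. Its space in the worst case is*

$$O(\epsilon^{-1}\log^2\epsilon^{-1}+\epsilon^{-1}\log^2\log\delta^{-1}).\qquad\square$$

### 4.5 Multiple Quantiles

Only OUTPUT uses φ. Replacing δ by $\delta/p$ therefore makes $p$ prescribed quantiles correct simultaneously with probability at least $1-\delta$.

As in [MRL99, Section 4.7], a grid handles all quantiles at once. Use accuracy $\epsilon/2$ and failure probability $\epsilon\delta/2$ for each multiple of $\epsilon/2$ in $[\epsilon/2,\,1-\epsilon/2]$. There are fewer than $2/\epsilon$ such multiples. Answer a query $\phi\in[\epsilon,1-\epsilon]$ with the output for the largest multiple not exceeding φ. With probability at least $1-\delta$, all answers are ε-approximate. The space bound of Theorem 1 changes only by a constant factor.

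## 5 Other Deterministic Summaries

Lemma 2 makes no reference to the buffers, so each run may pass its sample to a different summary instead.

**Theorem 2** *Suppose a deterministic one-pass algorithm finds an ε-approximate φ-quantile of every sequence of at most $n$ elements in space $S(\epsilon,n)$, without being told the exact length. Then, for any fixed input of unknown length, the problem can be solved in one pass with probability at least $1-\delta$ in space $2S(\epsilon/3,M^2)+O(1)$, where $M=O(\epsilon^{-2}\ln(2/\delta))$.*

**Proof:** Choose $M$ as in Section 4.4. Give each run its own copy of the algorithm, with accuracy $\epsilon/3$. Each copy receives fewer than $M^2$ elements, and at most two copies exist at a time. Apply Lemma 2. $\square$

For example, the deterministic summary of [GK01] answers any rank query on $n$ elements to within $\epsilon n$, in $O(\epsilon^{-1}\log(\epsilon n))$ space and without knowing $n$. Theorem 2 then gives space

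$$O\big(\epsilon^{-1}(\log\epsilon^{-1}+\log\log\delta^{-1})\big).$$

For $\delta=\exp(-\mathrm{poly}(1/\epsilon))$, this recovers the bound of [FO17] without their reconstruction of prefixes. Theorem 1 does not depend on this section.

## 6 Conclusions

The bound of [MRL99] needs neither non-uniform sampling nor randomized merging. A sampling rate can be kept while the input grows by a factor of $M$, at a constant-factor cost in space. This leaves enough time for a second run, started from nothing, to become accurate. The analysis of an input of unknown length is then the analysis of a single fixed-rate run that misses a few positions at each end.

## References

[ACH+13] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable Summaries. *ACM Trans. Database Systems*, 38(4):26, 2013.

[BDW16] A. Bhattacharyya, P. Dey, and D. P. Woodruff. An Optimal Algorithm for ℓ₁-Heavy Hitters in Insertion Streams and Related Problems. In *ACM PODS*, 2016. Section numbers refer to arXiv:1603.00213.

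[FO17] D. Felber and R. Ostrovsky. A Randomized Online Quantile Summary in O((1/ε) log(1/ε)) Words. *Theory of Computing*, 13(14), 2017. Our description follows arXiv:1503.01156.

[GK01] M. Greenwald and S. Khanna. Space-Efficient Online Computation of Quantile Summaries. In *ACM SIGMOD*, pages 58–66, 2001.

[Hoe63] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *J. American Statistical Association*, 58:13–30, 1963.

[KLL16] Z. Karnin, K. Lang, and E. Liberty. Optimal Quantile Approximation in Streams. In *IEEE FOCS*, 2016. Section and theorem numbers refer to arXiv:1603.05346.

[MP80] J. I. Munro and M. S. Paterson. Selection and Sorting with Limited Storage. *Theoretical Computer Science*, 12:315–323, 1980.

[MRL98] G. S. Manku, S. Rajagopalan, and B. G. Lindsay. Approximate Medians and other Quantiles in One Pass and with Limited Memory. In *ACM SIGMOD*, pages 426–435, 1998.

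[MRL99] G. S. Manku, S. Rajagopalan, and B. G. Lindsay. Random Sampling Techniques for Space Efficient Online Computation of Order Statistics of Large Datasets. In *ACM SIGMOD*, pages 251–262, 1999.

[WLYC13] L. Wang, G. Luo, K. Yi, and G. Cormode. Quantiles over Data Streams: An Experimental Study. In *ACM SIGMOD*, pages 737–748, 2013.
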